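\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\xs}{x^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RA}{\operatorname{Range}(A^\top)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}


\begin{document}

\title[A short convergence proof for GRK with momentum]{A short convergence proof for the greedy randomized Kaczmarz method with momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Su, Han, Zeng, and Xie (arXiv:2307.01988) proved that the greedy randomized Kaczmarz method with heavy ball momentum converges linearly along every realization of its row choices. We give a short, self-contained proof of their theorem, with the same hypotheses and convergence factor. A heavy ball step with step-size $\alpha$ and momentum $\beta$ is an affine combination of the previous iterate and an ordinary Kaczmarz step with step-size $\alpha/(1+\beta)$. The triangle inequality therefore reduces the theorem to the case without momentum, and no cross terms involving the momentum have to be estimated. The argument also removes the prefactor from the original bound and gives a strictly smaller convergence factor when $\beta>0$.
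\end{abstract}

\maketitle

\section{Introduction}

The Kaczmarz method \cite{Kac} solves a consistent linear system
\[
Ax=b,\qquad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\]
by treating one equation at a time. Let $a_1^\top,\ldots,a_m^\top$ be the rows of $A$, all assumed nonzero. A step on row $i$ with step-size $\omega$ sends $x$ to
\[
T_{i,\omega}(x):=x-\omega\,\frac{\langle a_i,x\rangle-b_i}{\nm{a_i}^2}\,a_i .
\]
Strohmer and Vershynin \cite{SV} obtained linear convergence in expectation by drawing the rows at random. The \emph{greedy randomized Kaczmarz} (GRK) method of Bai and Wu \cite{BW1,BW2} draws only among rows with a large normalized residual.

Su, Han, Zeng, and Xie \cite{SHZX} observed that the greedy restriction makes the convergence \emph{deterministic}: the error bound holds for every permitted sequence of rows. They proved this for an improved GRK (iGRK) method \cite[Theorem 2.2]{SHZX}, and then for its variant with Polyak's heavy ball momentum \cite{Pol},
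\begin{equation}\label{eq:hb}
x^{(k+1)}=T_{i_k,\alpha}(x^{(k)})+\beta\,(x^{(k)}-x^{(k-1)}),
\end{equation}
called mGRK \cite[Theorem 3.2]{SHZX}. The first proof takes only a few lines. The second expands the squared error into four terms, rewrites two inner products by polarization, applies $\nm{u+v}^2\le2\nm{u}^2+2\nm{v}^2$ twice, and ends by quoting a lemma on recurrences.

In this paper, we deduce the momentum theorem from the one-step estimate without momentum. The proof rests on rewriting \eqref{eq:hb} as
\begin{equation}\label{eq:key}
x^{(k+1)}=(1+\beta)\,T_{i_k,\omega}(x^{(k)})-\beta\,x^{(k-1)},\qquad \omega:=\frac{\alpha}{1+\beta}.
\end{equation}
The greedy criterion does not involve the step-size. Hence the row $i_k$ is also a greedy choice for the step $T_{i_k,\omega}$, which contracts the error of $x^{(k)}$ by a factor $c<1$. By the triangle inequality, the error norms $\eps_k$ satisfy
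\[
\eps_{k+1}\le(1+\beta)c\,\eps_k+\beta\,\eps_{k-1}.
\]
Squaring this scalar inequality gives the recurrence of \cite{SHZX}.

The analysis in \cite{SHZX} refines that of Loizou and Richt\'arik \cite{LR}. Related methods have been treated by Wu, Zuo, and Wang \cite[Theorem 4.1]{WZW}, by Jiang, Bao, Xing, and Li \cite[Lemma 3.5]{JBXL}, and by Ji, Sun, and Yin \cite[Theorem 3.2]{JSY}. These three proofs keep the splitting \eqref{eq:hb} and expand the squared norm. The one in \cite{JSY} is brief, but it concerns unrelaxed steps and its recurrence has larger coefficients than that of \cite{SHZX}.

The ingredients used here have precedents. Collecting the terms in $x^{(k)}$ is standard in the spectral analysis of the heavy ball method, going back to \cite{Pol}. Two-term recurrences for unsquared errors are used for hard thresholding with momentum by Kyrillidis and Cevher \cite{KC}, who apply the triangle inequality with the weights $1+\beta$ and $\beta$, and by Sun, Zhou, Zhao, and Meng \cite{SZZM}. For a Kaczmarz-type method, Morshed and Noor-E-Alam \cite[Theorem 4.3]{MN} bound the expected unsquared error jointly with the expected step length. Our contribution is to show that, with the rescaled step-size in \eqref{eq:key}, the triangle inequality is accurate enough to recover and improve the refined constants of \cite{SHZX}.

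\subsection{Notations}
We write $[m]=\{1,\ldots,m\}$. The symbols $A^\dagger$, $\|A\|_F$, and $\sigma_{\min}(A)$ stand for the pseudoinverse, the Frobenius norm, and the least nonzero singular value of $A$. For a sequence of iterates starting at $x^{(0)}\in\mathbb{R}^n$, put
\[
\xs:=A^\dagger b+(I-A^\dagger A)x^{(0)},\qquad
\eps_k:=\nm{x^{(k)}-\xs},\qquad
\mu:=\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\in(0,1].
\]
The point $\xs$ is the solution nearest to $x^{(0)}$. The affine space
\[
\mathcal{L}:=\xs+\RA
\]
contains $x^{(0)}=\xs+A^\dagger(Ax^{(0)}-b)$. Each $T_{i,\omega}$ maps $\mathcal{L}$ into itself, since it adds a multiple of $a_i$.

\subsection{Organization}
Section 2 recalls the greedy criterion and proves the one-step estimate. Section 3 contains the new proof of the momentum theorem, followed by a sharper bound. Section 4 concludes.

\section{Improved greedy randomized Kaczmarz method}

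Fix $\theta\in[0,1]$ and let $d_i(x):=|\langle a_i,x\rangle-b_i|^2/\nm{a_i}^2$. Call a number $\Gamma>0$ \emph{admissible at $x$} if
\begin{equation}\label{eq:adm}
\sum_{j:\,d_j(x)\neq0}\nm{a_j}^2\le\Gamma\le\|A\|_F^2,
\end{equation}
and define the set of greedy rows by
\begin{equation}\label{eq:S}
\mathcal{S}(x,\Gamma):=\left\{i\in[m]:\ d_i(x)\ge\theta\max_{j\in[m]}d_j(x)+(1-\theta)\frac{\nm{Ax-b}^2}{\Gamma}\right\}.
\end{equation}
The criterion of \cite{SHZX} takes $\Gamma$ equal to the lower bound in \eqref{eq:adm}, and that of \cite{BW1,BW2} takes the upper bound. If $Ax=b$, the lower bound vanishes; one then either stops or continues with any admissible $\Gamma$.

The iGRK method iterates
\begin{equation}\label{eq:igrk}
x^{(k+1)}=T_{i_k,1}(x^{(k)}),\qquad i_k\in\mathcal{S}(x^{(k)},\Gamma_k),
\end{equation}
with $\theta=\frac12$ and $\Gamma_k$ the lower bound in \eqref{eq:adm} at $x^{(k)}$. Below we allow any $\theta\in[0,1]$, any admissible $\Gamma_k$, and any distribution of $i_k$ on the greedy set.

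\subsection{Deterministic convergence}
The following estimate is known; see \cite[Theorem 2.2 and Remark 3.3]{SHZX}. We include the usual proof to keep the paper self-contained.

\begin{lemma}\label{lem:step}
Let $x\in\mathcal{L}$ and let $\Gamma$ be admissible at $x$. Then $\mathcal{S}(x,\Gamma)$ is nonempty, and for all $i\in\mathcal{S}(x,\Gamma)$ and $\omega\in[0,2]$,
\[
\nm{T_{i,\omega}(x)-\xs}^2\le\left(1-\omega(2-\omega)\frac{\sigma_{\min}^2(A)}{\Gamma}\right)\nm{x-\xs}^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:adm}, we have $\nm{Ax-b}^2=\sum_j\nm{a_j}^2d_j(x)\le\Gamma\max_jd_j(x)$. The threshold in \eqref{eq:S} thus lies between $\nm{Ax-b}^2/\Gamma$ and $\max_jd_j(x)$, so the set is nonempty. Since $e:=x-\xs\in\RA$, each of its members $i$ satisfies
\[
d_i(x)\ge\frac{\nm{Ae}^2}{\Gamma}\ge\frac{\sigma_{\min}^2(A)}{\Gamma}\nm{e}^2 .
\]
The claim now follows from
\[
\nm{T_{i,\omega}(x)-\xs}^2=\Big\|e-\omega\frac{\langle a_i,e\rangle}{\nm{a_i}^2}a_i\Big\|_2^2=\nm{e}^2-\omega(2-\omega)\,d_i(x).\qedhere
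\]
\end{proof}

\begin{remark}
The iterates \eqref{eq:igrk} stay in $\mathcal{L}$, so the case $\omega=1$ gives
\[
\eps_{k+1}^2\le\big(1-\sigma_{\min}^2(A)/\Gamma_k\big)\,\eps_k^2\qquad(k\ge0).
\]
This is \cite[Theorem 2.2]{SHZX}.
\end{remark}

\section{Momentum acceleration}

\subsection{The method}
Algorithm \ref{alg} restates \cite[Algorithm 2]{SHZX} in the notation above, with any admissible $\Gamma_k$ allowed.

\begin{algorithm}[htbp]
\caption{The mGRK method of \cite{SHZX}}\label{alg}
\raggedright
\textbf{Input:} $A$, $b$, $\alpha>0$, $\beta\ge0$, $\theta\in[0,1]$, and $x^{(0)}=x^{(1)}\in\mathbb{R}^n$.

For $k=1,2,\ldots$:
\begin{enumerate}
\item[1:] Take $\Gamma_k$ admissible at $x^{(k)}$.
\item[2:] Draw $i_k$ from any probability distribution on $\mathcal{S}(x^{(k)},\Gamma_k)$.
\item[3:] Put $x^{(k+1)}=T_{i_k,\alpha}(x^{(k)})+\beta(x^{(k)}-x^{(k-1)})$.
\end{enumerate}
\end{algorithm}

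\subsection{Convergence analysis}
The next statement is \cite[Theorem 3.2]{SHZX}, except that the bound there carries an additional factor $1+\delta$, where $\delta=q-\gamma_1\ge0$.

\begin{theorem}\label{thm:main}
Let either $\beta=0$ and $0<\alpha<2$, or $\beta>0$ and $0<\alpha<1+\beta$. Put
\[
\gamma_1=2\beta^2+3\beta+1-(3\alpha\beta+2\alpha-\alpha^2)\mu,\qquad
\gamma_2=2\beta^2+\beta,\qquad
q=\frac{\gamma_1+\sqrt{\gamma_1^2+4\gamma_2}}{2}.
\]
If $\gamma_1+\gamma_2<1$, then $\gamma_1+\gamma_2\le q<1$, and every run of Algorithm \ref{alg} satisfies
\[
\nm{x^{(k+1)}-\xs}^2\le q^k\,\nm{x^{(0)}-\xs}^2\qquad(k\ge0).
\]
\end{theorem}

\begin{proof}
Put $\omega=\alpha/(1+\beta)$ and $c=\sqrt{1-\omega(2-\omega)\mu}$. The hypotheses give $0<\omega<2$ and $\beta(1-\omega)\ge0$. By \eqref{eq:key},
\[
x^{(k+1)}-\xs=(1+\beta)\big(T_{i_k,\omega}(x^{(k)})-\xs\big)-\beta\big(x^{(k-1)}-\xs\big).
\]
In particular, all iterates lie in $\mathcal{L}$. As $\Gamma_k\le\|A\|_F^2$, Lemma \ref{lem:step} and the triangle inequality yield
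\begin{equation}\label{eq:tri}
\eps_{k+1}\le(1+\beta)c\,\eps_k+\beta\,\eps_{k-1}\qquad(k\ge1).
\end{equation}

Since $\alpha=(1+\beta)\omega$, we have $(1+2\beta)(2-\omega)=(3\beta+2-\alpha)+\beta(1-\omega)$, and hence
\begin{equation}\label{eq:coef}
0\le(1+2\beta)(1+\beta)c^2=\gamma_1-\alpha\beta(1-\omega)\mu\le\gamma_1 .
\end{equation}
Squaring \eqref{eq:tri} and using the Cauchy--Schwarz inequality with weights $1+\beta$ and $\beta$, we get
\begin{equation}\label{eq:rec}
\eps_{k+1}^2\le(1+2\beta)\big((1+\beta)c^2\eps_k^2+\beta\,\eps_{k-1}^2\big)\le\gamma_1\eps_k^2+\gamma_2\eps_{k-1}^2 .
\end{equation}

Finally, $q^2=\gamma_1q+\gamma_2$ gives $0<1-\gamma_1-\gamma_2=(1-q)(1+q-\gamma_1)$. The last factor is at least $1$, so $\gamma_1+\gamma_2\le q<1$. Thus $\eps_1^2=\eps_0^2$ and $\eps_2^2\le(\gamma_1+\gamma_2)\eps_0^2\le q\eps_0^2$. For $k\ge2$, induction in \eqref{eq:rec} gives
\[
\eps_{k+1}^2\le(\gamma_1q+\gamma_2)\,q^{k-2}\eps_0^2=q^k\eps_0^2.\qedhere
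\]
\end{proof}

\begin{remark}
The last paragraph of the proof is the standard comparison with a geometric sequence. It replaces the recurrence lemma quoted in \cite{SHZX}, a version of \cite[Lemma 9]{LR}. The direct induction is available because \eqref{eq:coef} shows that $\gamma_1\ge0$.
\end{remark}

We squared \eqref{eq:tri} only to reach the constants of \cite{SHZX}. Omitting that step gives a better result, which is not needed for Theorem \ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Let $\beta\ge0$ and $0<\alpha<2(1+\beta)$, and define $\omega$ and $c$ as above. Suppose that $(1+\beta)c+\beta<1$, and let $r$ be the larger root of $t^2=(1+\beta)ct+\beta$. Then $r<1$, and every run of Algorithm \ref{alg} satisfies
\[
\nm{x^{(k+1)}-\xs}\le r^k\,\nm{x^{(0)}-\xs}\qquad(k\ge0).
\]
The hypotheses of Theorem \ref{thm:main} imply the present ones, and under them $r^2\le q$, with equality only for $\beta=0$.
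\end{proposition}

\begin{proof}
The derivation of \eqref{eq:tri} needs only $\beta\ge0$ and $0<\omega<2$. The last paragraph of the preceding proof, with $(\eps_k^2,\gamma_1,\gamma_2,q)$ replaced by $(\eps_k,(1+\beta)c,\beta,r)$, then gives $r<1$ and the error bound.

Now assume the hypotheses of Theorem \ref{thm:main}. By the Cauchy--Schwarz inequality and \eqref{eq:coef},
\[
\big((1+\beta)ct+\beta\big)^2\le\gamma_1t^2+\gamma_2\qquad(t\ge0),
\]
strictly if $\beta>0$ and $t>0$. Taking $t=1$ shows that $(1+\beta)c+\beta<1$. If $\beta>0$, then $r>0$, and taking $t=r$ gives $r^4<\gamma_1r^2+\gamma_2$, so $r^2<q$. If $\beta=0$, then $r^2=c^2=q$.
\end{proof}

\section{Concluding remarks}

The deterministic convergence of mGRK follows from the contraction of one relaxed greedy step, the identity \eqref{eq:key}, and the triangle inequality. The greedy criterion enters only through Lemma \ref{lem:step}, so the proof applies to any row selection rule that obeys the same one-step estimate.

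Like the theorem of \cite{SHZX}, these bounds concern small momentum. For $\alpha=1$, the condition of Proposition \ref{prop:sharp} reads $\beta<\mu/(4-2\mu)$. They do not explain the speed-up that the experiments in \cite{SHZX} show for values such as $\beta=0.4$.

\end{document}
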